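# Branch and Bound Can Beat the Sum-of-Squares Hierarchy Exponentially on Linearly Constrained Quadratic Programs, at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality gap of a nonconvex quadratic program can be reduced by subdividing the feasible set or by raising the degree of the multipliers. For 0-1 programs, a tree with $N$ leaves and bounds of fixed degree can be replaced by one Positivstellensatz certificate of degree $O(\log N)$. We show that for continuous problems the worst-case degree is a power of $N$, even when a constant relative error is allowed. We construct separable concave quadratic programs with $n$ variables, $O(n)$ linear constraints, objective values in $[0,1]$ and minimum $4/9-o(1)$. A suitably chosen rectangular tree with $n^{1/2+o(1)}$ leaves and linear programming (first-level RLT) bounds determines the minimum up to $o(1)$. No Positivstellensatz certificate of degree $n^{1/17}$ proves even that the minimum exceeds $1/n$.

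**Key words:** Global optimization, quadratic programming, branch and bound methods, duality gap, sums of squares, degree lower bounds

## 0. Introduction

This paper is concerned with lower bounds for the problem

$$\text{(QP)}\qquad \alpha=\min_{x\in\Omega}\phi(x),\qquad \Omega=\{x\in B:\ Ax\leqslant b\},$$

where $\phi$ is a quadratic polynomial and $B\subset\mathbb R^n$ is a box. When $\phi$ is not convex, Lagrangian duality generally leaves a gap. There are two systematic ways to reduce it.

The first is to cover $B$ by smaller sets and solve a dual problem on each. This goes back to Falk [7] and to Ben-Tal, Eiger and Gershovitz [6]. Barrientos and Correa [5] based an algorithm for (QP) on rectangular covers, and identified the size of the cover as one of its main costs.

The second is to keep $\Omega$ whole and use polynomial multipliers of increasing degree. This gives the hierarchies of Lasserre [10] and Parrilo [13] and, in its most general form, the certificates of the Positivstellensatz [19]. Ahmadi, Dash, Hua and Stellato [2] recently showed that subdivision allows the degree of such certificates to stay fixed. We ask the converse question: how much degree is needed to do the work of a small cover?

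For 0-1 programs, little degree is needed. It follows from a lemma of Atserias and Hakoniemi [3, Lemma 5] that a tree with $N$ leaves, which branches on binary variables and has certificates of fixed degree at its leaves, yields one certificate of degree $O(\log N)$. A tree of polynomial size is thus matched by a semidefinite program of quasi-polynomial size. One might expect the same for (QP), at least up to an error that is a small fixed fraction of the range of $\phi$.

We show that this is false. We construct separable concave problems with $0\leqslant\phi\leqslant1$ on $B$ and $\alpha=4/9-o(1)$. A cover by $N=n^{1/2+o(1)}$ boxes, with one linear program per box, closes the gap up to $o(1)$. Certificates of degree $N^{1/8-o(1)}$ cannot improve the trivial bound $0$ beyond $1/n$. So polynomially many linear programs succeed where the hierarchy needs matrices of order $\exp(n^{\Omega(1)})$. Since degree $2N$ always suffices, the worst-case degree is $N^{\Theta(1)}$. The lower bound persists if the certificates are combined with any rectangular tree of depth $N^{1/8-o(1)}$.

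The closest earlier results come from proof complexity. Potechin [14] proved a polynomial degree lower bound for the ordering principle, which has short resolution proofs. That result concerns exact feasibility and does not give a constant gap for a continuous problem. Systems whose low-degree sum-of-squares proofs need huge coefficients appear in [12, 15, 9]. Göös et al. [8] showed that large coefficients are needed when the Sherali–Adams system simulates resolution. Our Theorem 2.2 is a statement of this last kind for sums of squares. We also use a construction of Špalek [18] and an interpolation lemma of Aaronson and Wigderson [1]; both are proved below in the form needed.

Section 1 defines the two kinds of bounds and states the principal result. In Section 2 we construct a signed measure on the 0-1 solutions of a system of inequalities. Section 3 describes the quadratic programs and their covers, and Section 4 proves the degree lower bound.

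## 1. Two Ways of Reducing the Duality Gap

We write the constraints of a polytope $P\subset B$ as $\ell_1\geqslant0,\dots,\ell_M\geqslant0$, with the $\ell_i$ affine. The bounds on the variables are included, and an equation counts as two inequalities. For a box $R\subset B$, the constraints of $\Omega\cap R$ are those of $\Omega$ together with the bounds of $R$.

Let $\mathcal L(P)$ be the convex cone generated by the polynomials $1$, $\ell_i$ and $\ell_i\ell_j$. Put

$$\rho(P)=\sup\{t:\ \phi-t\in\mathcal L(P)\},$$

with $\rho(P)=+\infty$ if $P$ is empty. This is the first-level RLT bound [17], the value of a linear program of polynomial size.

The cone $\mathcal L(\Omega)$ contains every quadratic polynomial that vanishes on the solution set of the equations of $\Omega$. Indeed, such a polynomial is a sum of products of an equation and an affine function, and every affine function is a linear combination of the bounds. Membership in $\mathcal L(\Omega)$ can therefore be checked modulo the equations.

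A *rectangular cover* $\Lambda$ is obtained from $\{B\}$ by repeatedly splitting a box in two along a hyperplane $x_i=\text{const}$. Its *depth* is the depth of the resulting binary tree. In analogy with the intermediate dual of [5], we put

$$\gamma(\Lambda)=\min_{R\in\Lambda}\rho(\Omega\cap R)\leqslant\alpha .$$

A *certificate of degree $D$ for $\phi>t$ on $P$* is a polynomial identity

$$-1=\sum_i q_i^2\,g_{i,1}\cdots g_{i,k_i},\tag{1}$$

in which each $g_{i,j}$ is either a constraint of $P$ or $t-\phi$, and each term has degree at most $D$. Empty products are allowed, and the coefficients may have any size.

Suppose that $\phi-t'$ is a sum of squares multiplied by products of constraints, with $t'>t$. Adding $t-\phi$ and rescaling gives (1). Hence, if there is no certificate of degree $D\geqslant2$ for $\phi>t$, then the Lasserre, Schmüdgen and RLT bounds of degree $D$ are all at most $t$. The form (1) is more general than these, since it also allows multipliers on $\phi$.

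We first record the classical way of eliminating a case distinction (see [11]).

PROPOSITION 1.1. *If a rectangular cover $\Lambda$ has $N$ boxes and $\gamma(\Lambda)>t$, then $\phi>t$ has a certificate of degree $2N$ on $\Omega$.*

*Proof.* Each set $\Omega\cap R$, $R\in\Lambda$, has a certificate of degree 2, by Farkas' lemma if it is empty. Suppose that a box is split by the sign of $\ell$, and that the two parts have certificates of degrees $D_1$ and $D_2$. After absorbing even powers of $\ell$ into the squares, these read

$$-1=S_1+T_1\ell,\qquad -1=S_2-T_2\ell,$$

where $S_i,T_i$ are sums as in (1) for the undivided box. Then $(1+S_1)(1+S_2)=-T_1T_2\ell^2$, that is,

$$-1=S_1+S_2+S_1S_2+T_1T_2\ell^2 .$$

This is a certificate of degree $D_1+D_2$. The result follows by induction. □

The principal result says that the growth of the degree is polynomial in $N$ in the worst case, even if almost all of the bound is given up.

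THEOREM 1.2. *There is a sequence of problems* (QP), *with $n\to\infty$, having the following properties. The function $\phi$ is separable and concave, and $0\leqslant\phi\leqslant1$ on $B$. Apart from the bounds, $\Omega$ is given by at most $n$ equations and inequalities, with integer coefficients of absolute value at most 3. Moreover:*

(i) *There is a rectangular cover $\Lambda$ with $N=n^{1/2+o(1)}$ boxes such that*

$$4/9-o(1)\leqslant\gamma(\Lambda)\leqslant\alpha\leqslant4/9 .$$

(ii) *For an integer $D=N^{1/8-o(1)}=n^{1/16-o(1)}$, the inequality $\phi>1/n$ has no certificate of degree $D$ on $\Omega$. More generally, every rectangular cover of depth at most $D$ contains a box $R$ such that $\phi>1/n$ has no certificate of degree $D$ on $\Omega\cap R$.*

The proof occupies the next three sections. The problems are indexed by an integer $k$, which is assumed to be large.

## 2. A Signed Measure on a Graph

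In this section we consider a system of inequalities which, in 0-1 variables, forces some source of a graph to take the value 1. We construct a signed measure on its solutions which is nonnegative on squares of low degree, and under which the sources have exponentially small mean.

We write $[\,\cdot\,]$ for the indicator of a statement, $\mu[g]$ for the integral of $g$ against a signed measure $\mu$, and $\|\mu\|$ for the total mass of $|\mu|$. All measures are on finite sets.

Put $W=32k^3$ and $L=k^2$. The indices $i,j$ range over $\{1,\dots,W\}$. The vertex set $V$ consists of the triples

$$(0,1,j),\qquad (h,i,j)\ \text{ with }1\leqslant h<L,\qquad (L,i,W).$$

The first entry of a vertex is its *layer*. The vertices of layer $L$ are the *sources*. For $h<L$, the *parents* of $(h,i,j)$ are $(h+1,j,W)$ and, if $j>1$, also $(h,i,j-1)$. The graph is acyclic and $|V|=\Theta(k^8)$. With $o=(0,1,W)$, consider the system

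$$w_o=1,\qquad w_v\leqslant\sum_{u\text{ parent of }v}w_u\quad\text{for every }v\text{ that is not a source}.\tag{2}$$

A *configuration* is a sequence $X=(X_1,\dots,X_L)$ of nonempty subsets of $\{1,\dots,W\}$. We put $X_0=\{1\}$ and define $w(X)\in\{0,1\}^V$ by

$$w_{(h,i,j)}=[i\in X_h]\,[\min X_{h+1}\leqslant j]\quad(h<L),\qquad w_{(L,i,W)}=[i\in X_L].\tag{3}$$

Note that $w_{(h,i,W)}=[i\in X_h]$ in every layer. If $w_{(h,i,j)}=1$ with $h<L$, then either $\min X_{h+1}<j$ or $j\in X_{h+1}$. In both cases a parent has the value 1, so $w(X)$ satisfies (2). Through (3) we regard polynomials in $w$ as functions of $X$.

The first lemma gives a signed measure on nonempty sets whose low moments are those of the empty set. It is a variant of the construction in [18].

LEMMA 2.1. *There is a signed measure $\zeta$ on the nonempty subsets of $\{1,\dots,W\}$ such that $\zeta[1]=1$, $\|\zeta\|\leqslant1+1/(4k)$, and*

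$$\zeta\{S:\ S\supset I\}=0\qquad\text{whenever }1\leqslant|I|\leqslant k.\tag{4}$$

*Proof.* Let $\lambda=32k$, $s_0=1$ and $s_j=\lambda j^2\leqslant W$ for $1\leqslant j\leqslant k$. Lagrange interpolation gives numbers $c_j$ with $p(0)=\sum_{j=0}^k c_jp(s_j)$ for all polynomials $p$ of degree at most $k$. In particular $\sum_j c_j=1$. For $j\geqslant1$,

$$|c_j|=\frac1{\lambda j^2-1}\prod_{\substack{1\leqslant i\leqslant k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{\lambda j^2-1}\cdot\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\leqslant\frac2{(\lambda-1)j^2}.$$

Thus $\sum_{j\geqslant1}|c_j|\leqslant4/\lambda$, and so $\sum_{j\geqslant0}|c_j|\leqslant1+8/\lambda$.

Let $\zeta=\sum_jc_jU_{s_j}$, where $U_s$ is the uniform distribution on subsets of size $s$. The $U_s$-probability of containing $I$ is

$$\frac{s(s-1)\cdots(s-|I|+1)}{W(W-1)\cdots(W-|I|+1)}.$$

This is a polynomial in $s$ of degree $|I|$ that vanishes at $0$, which proves (4). □

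THEOREM 2.2. *On the set of configurations there are a signed measure $\mu$ and a nonnegative measure $\nu$, with $\mu[1]\geqslant1$ and $\nu[1]\leqslant2^{-k}$, such that:*

(i) *$\mu[q^2]\geqslant0$ for every polynomial $q$ in $w$ of degree at most $k/2$;*

(ii) *$\mu[M]=\nu[M]$ for every monomial $M$ of degree at most $k$ that contains a source variable.*

*Proof.* Divide the layers $1,\dots,L$ into $k$ consecutive blocks of $k$ layers each. On one block consider $Z=\zeta^{\otimes k}$. We have $Z[1]=1$, and $K=\|Z\|$ lies in $[1,e^{1/4}]$. The measure

$$Y=K(|Z|-Z)$$

is nonnegative, with mass $K(K-1)\leqslant1/2$. We define

$$\nu=Y^{\otimes k},\qquad \mu=\nu+K\sum_{b=0}^{k-1}Y^{\otimes b}\otimes Z^{\otimes(k-b)}.\tag{5}$$

The bounds on $\mu[1]$ and $\nu[1]$ are clear.

Say that a monomial *meets* layer $h$ if it contains a variable of that layer. A *run* is a maximal interval of layers that it meets. By (3), a monomial that does not meet layer $h-1$, where $h\geqslant1$, has the form

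$$[I\subset X_h]\times(\text{a function independent of }X_h).\tag{6}$$

Here $|I|$ is at most the degree, and $I\neq\emptyset$ exactly when the monomial meets layer $h$. So if a monomial of degree at most $k$ has a run beginning at $h\geqslant1$, then integrating $X_h$ against $\zeta$ gives zero, by (4).

A monomial as in (ii) has a run that contains $L$ and has length at most $k$. This run begins in the last block. Hence every term of the sum in (5) vanishes on the monomial, which proves (ii).

To prove (i), let $q_b$ be the function of the first $b$ blocks obtained by integrating $q$ against $Z$ in all later blocks. Thus $q_k=q$ and $q_b=Z[q_{b+1}]$. We claim that, as functions of the first $b$ blocks,

$$Z^{\otimes(k-b)}[q^2]=Z[q_{b+1}^2]\qquad(0\leqslant b<k).\tag{7}$$

By bilinearity it suffices to prove

$$Z^{\otimes(k-b)}[MM']=Z[M_{b+1}M'_{b+1}]$$

for monomials $M,M'$ of degree at most $k/2$. Let $e=(b+1)k$ be the last layer of block $b+1$. If neither monomial meets a layer $h\geqslant e$, then both depend only on $X_1,\dots,X_e$, and the equality is immediate.

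Otherwise we may assume that $M$ meets such a layer. Then $MM'$ has a run beginning at a layer $h\geqslant e-k+1=bk+1$, so the left side is zero. For the right side there are two cases.

- If $M$ does not meet layer $e$, it has a run beginning after $e$. Then $M_{b+1}=0$.
- If $M$ meets layer $e$, let $h$ be the beginning of the run of $MM'$ that contains $e$. Then $h$ lies in block $b+1$, and neither monomial meets layer $h-1$. Both have the form (6), and this form is preserved when the layers after $e$ are integrated. So $M_{b+1}M'_{b+1}$ has the form (6) with $1\leqslant|I|\leqslant k$, and its integral against $Z$ is zero.

This proves (7).

For any function $g$ of one block, the Cauchy–Schwarz inequality gives

$$K\,Z[g^2]+Y[g^2]=\|Z\|\cdot|Z|[g^2]\geqslant (Z[g])^2 .$$

Apply this to $q_{b+1}$ in block $b+1$, and integrate the first $b$ blocks against $Y^{\otimes b}$. With $a_b=Y^{\otimes b}[q_b^2]$, identity (7) yields

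$$K\,\big(Y^{\otimes b}\otimes Z^{\otimes(k-b)}\big)[q^2]\geqslant a_b-a_{b+1}.$$

Since $\nu[q^2]=a_k$, summing over $b$ gives $\mu[q^2]\geqslant a_0=q_0^2\geqslant0$. □

REMARK. In 0-1 variables, system (2) together with $w_s=0$ at all sources is a Horn formula refuted by unit propagation. Consider a sum-of-squares refutation of degree at most $k$. On the solutions of (2) it reads $-1=\sum q_i^2+\sum_sP_sw_s$. Integration against $\mu$ shows that $\sum_sP_sw_s\leqslant-2^k$ at some 0-1 point. So every such refutation has exponentially large multipliers.

## 3. The Quadratic Programs and Their Covers

In this section we construct the problems and prove part (i) of Theorem 1.2. If the sources are restricted to $w_s\leqslant1/3$, then (2) forces some $w_v$ into $[1/3,2/3]$. We need a bounded objective that charges a constant amount for this single fractional coordinate. To obtain one we encode $w$ by a polynomial over a finite field, as in the theory of probabilistically checkable proofs [4].

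Let $m\geqslant3$ be the least integer such that $a^m\geqslant|V|$, where $a=\lceil m/\log m\rceil$. Then $\log|V|=(1+o(1))\,m\log m$. Let $F$ be a field of characteristic 2 with $m^2\leqslant|F|<2m^2$. Fix a set $H\subset F$ of size $a$, and identify $V$ with a subset of $H^m$. Put

$$r=2(a-1),\qquad\theta=\Big(1-\frac r{|F|}\Big)^m\geqslant1-\frac2{\log m}.$$

Below, $p$ ranges over $F^m$, and $\Gamma$ over the axis-parallel lines of $F^m$. The letter $g$ ranges over the polynomial functions $\Gamma\to F$ of degree at most $r$, and $\chi$ over the $|F|$ additive characters $F\to\{-1,1\}$. We fix a character $\chi_1$ with $\chi_1(1)=-1$.

The variables are $x=(w,y,z)$, and the box $B$ is given by

$$w_v\in[0,1],\qquad y_{p,\chi}\in[-1,1],\qquad z_{\Gamma,g}\in[0,1].$$

Let $\Omega_0$ be the set of points of $B$ that satisfy (2) and the equations

$$\sum_gz_{\Gamma,g}=1,\qquad y_{p,\chi}=\sum_g\chi(g(p))\,z_{\Gamma,g}\ \ (p\in\Gamma),\qquad y_{v,\chi_1}=1-2w_v\ \ (v\in V).\tag{8}$$

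The feasible set $\Omega$ is obtained from $\Omega_0$ by adding the *source constraints*

$$1/3-w_s\geqslant0\qquad\text{for every source }s.\tag{9}$$

The objective is

$$\phi(x)=1-\frac1{|F|^{m+1}}\sum_{p,\chi}y_{p,\chi}^2 .\tag{10}$$

It is separable and concave, and it takes values in $[0,1]$ on $B$. The number of variables is

$$n=|V|+|F|^{m+1}+m|F|^{m+r}=|V|^{2+o(1)}.$$

The number of constraints in (2), (8) and (9) is $2|V|+1+m|F|^{m-1}(1+|F|^2)$, which is at most $n$ for large $k$. After (9) is multiplied by 3, their coefficients are as stated in Theorem 1.2.

Let $\mathcal C$ be the space of polynomial functions $f:F^m\to F$ of degree at most $r$ in each variable. Every $f\in\mathcal C$ defines a point $x(f)\in B$ satisfying (8), namely

$$w_v=\tfrac12\big(1-\chi_1(f(v))\big),\qquad y_{p,\chi}=\chi(f(p)),\qquad z_{\Gamma,g}=[f|_\Gamma=g].$$

If $f(v)\in\{0,1\}$, then $w_v=f(v)$. By interpolation on $H^m$, every vector in $\{0,1\}^V$ is the restriction of some $f\in\mathcal C$.

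LEMMA 3.1. *For every $v\in V$, the polynomial $\phi-2\theta\,w_v(1-w_v)$ belongs to $\mathcal L(\Omega)$.*

*Proof.* Write $P\succeq P'$ when $P-P'\in\mathcal L(\Omega)$. Put $\delta_p=1-|F|^{-1}\sum_\chi y_{p,\chi}^2$, so that $\phi$ is the average of the $\delta_p$. For a line $\Gamma$ through $p$, orthogonality of characters gives, modulo (8),

$$\delta_p=\sum_{g,g'}[g(p)\ne g'(p)]\;z_{\Gamma,g}\,z_{\Gamma,g'}.\tag{11}$$

Distinct $g,g'$ agree at no more than $r$ points of $\Gamma$. Comparing the coefficients of $z_{\Gamma,g}z_{\Gamma,g'}$, we get

$$\frac1{|F|}\sum_{p'\in\Gamma}\delta_{p'}\succeq\Big(1-\frac r{|F|}\Big)\delta_p .$$

Let $\Delta_j$ be the average of $\delta_p$ over the points that agree with $v$ in the coordinates $j+1,\dots,m$. The last relation gives $\Delta_j\succeq(1-r/|F|)\Delta_{j-1}$. Hence $\phi=\Delta_m\succeq\theta\Delta_0=\theta\delta_v$.

Finally, for a line $\Gamma$ through $v$ we have, modulo (8),

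$$2w_v(1-w_v)=\tfrac12(1-y_{v,\chi_1}^2)=\sum_{g,g'}[\chi_1(g(v))\ne\chi_1(g'(v))]\;z_{\Gamma,g}\,z_{\Gamma,g'}.$$

Comparison with (11) gives $\delta_v\succeq2w_v(1-w_v)$. □

List the vertices as $v_1,\dots,v_{N-1}$, with every vertex after its parents. Thus $N=|V|+1=n^{1/2+o(1)}$. Splitting successively at $w_{v_j}=1/3$ produces the rectangular cover $\Lambda$ with boxes

$$R_j=\{x\in B:\ w_{v_i}\leqslant1/3\text{ for }i<j,\ \ w_{v_j}\geqslant1/3\}\qquad(j<N),$$

$$R_N=\{x\in B:\ w_v\leqslant1/3\text{ for all }v\}.$$

THEOREM 3.2. *For this cover, $4\theta/9\leqslant\gamma(\Lambda)\leqslant\alpha\leqslant4/9$.*

*Proof.* The set $\Omega\cap R_N$ is empty because $w_o=1$. Let $j<N$ and $v=v_j$. Either $v$ is a source, or it has at most two parents, each bounded by $1/3$ on $R_j$. In both cases $2/3-w_v$ is a nonnegative combination of $1$ and the constraints of $\Omega\cap R_j$. Therefore

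$$w_v(1-w_v)-2/9=(w_v-1/3)(2/3-w_v)\in\mathcal L(\Omega\cap R_j),$$

and Lemma 3.1 gives $\rho(\Omega\cap R_j)\geqslant4\theta/9$.

For the upper bound let $u=(0,1,W-1)$. Choose $f',f''\in\mathcal C$ whose restrictions to $V$ are the indicators of $V\setminus\{u\}$ and of $\{o,u\}$, respectively. The point $\frac13x(f')+\frac23x(f'')$ has $w_o=1$, $w_u=2/3$ and $w_v=1/3$ for all other $v$. It satisfies (2), (8) and (9). By (11), at this point every $\delta_p$ is at most $2\cdot\frac13\cdot\frac23=\frac49$. □

Since $\theta\to1$, this proves part (i) of Theorem 1.2.

REMARK. The same value is reached with separable Lagrangians minimized over boxes, as in [5], once the redundant separable constraints $2\theta w_v(1-w_v)-\phi\leqslant0$ are appended. For $j<N$ and $v=v_j$, split $R_j$ again at $w_v=2/3$, and give the multiplier 1 to the new constraint for $v$. On the lower part the Lagrangian is $2\theta w_v(1-w_v)\geqslant4\theta/9$. On the upper part, also give the multiplier 2 to the inequality of (2) or (9) that bounds $w_v$. The Lagrangian is then at least $2\theta w_v(1-w_v)+2(w_v-2/3)\geqslant4\theta/9$. On $R_N$ it suffices to dualize $w_o=1$.

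## 4. The Lower Bound on the Degree

In this section we prove part (ii) of Theorem 1.2, with

$$D=\Big\lfloor\frac k{8|F|}\Big\rfloor .$$

Since $|F|=O(\log^2k)$, we have $D=k^{1-o(1)}=N^{1/8-o(1)}$. We first extend the measures of Section 2 to all the variables. An extrapolation argument then excludes certificates with coefficients of any size.

A real function on $\mathcal C$ is *$j$-local* if it is a linear combination of functions that each depend on at most $j$ of the values $f(p)$. For $w\in\{0,1\}^V$, let $\operatorname{Av}G(w)$ be the average of $G(f)$ over all $f\in\mathcal C$ with $f|_V=w$.

The first step of the next proof is the interpolation argument of [1]. The grouping of characters in the last step is familiar from [16].

LEMMA 4.1. *If $G$ is $j$-local, then on $\{0,1\}^V$ the function $\operatorname{Av}G$ is a polynomial of degree at most $j$, and $\operatorname{Av}(G^2)$ is a sum of squares of polynomials of degree at most $2j$.*

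*Proof.* Let $J\subset F^m$. The polynomials of degree less than $a$ in each variable correspond bijectively to the functions $H^m\to F$. Those that vanish on $J$ form a subspace of codimension at most $|J|$, so they have at most $|J|$ common zeros in $H^m$.

If $v\in V$ is not a common zero, choose a polynomial in this subspace that equals 1 at $v$. Multiply it by the polynomial that interpolates the indicator of $v$ on $H^m$. The product $f_v$ belongs to $\mathcal C$, vanishes on $J$ and on $V\setminus\{v\}$, and satisfies $f_v(v)=1$.

Now consider a character $\psi(f)=\prod_{p\in J}\chi_p(f(p))$ of the additive group $\mathcal C$, and let $\mathcal C_0=\{f\in\mathcal C:f|_V=0\}$. If $\psi$ is nontrivial on $\mathcal C_0$, then $\operatorname{Av}\psi=0$. Otherwise $\psi$ is a function of $w=f|_V$. Adding $f_v$ to $f$ flips $w_v$ and leaves $\psi$ unchanged. Hence $\psi$ depends on at most $|J|$ coordinates of $w\in\{0,1\}^V$, and it is a polynomial of degree at most $|J|$ in them.

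The function $G$ is a linear combination of such characters with $|J|\leqslant j$, which gives the first assertion. Group these characters according to their restriction to $\mathcal C_0$, and choose a representative $\psi_c$ in each group. For $\psi$ in group $c$, the character $\psi\psi_c$ is trivial on $\mathcal C_0$ and involves at most $2j$ points. Consequently $G=\sum_c\psi_c\,G_c(w)$ with $\deg G_c\leqslant2j$. For $c\neq c'$ the character $\psi_c\psi_{c'}$ is nontrivial on $\mathcal C_0$. Therefore $\operatorname{Av}(G^2)=\sum_cG_c^2$. □

LEMMA 4.2. *Every rectangular cover of depth at most $D$ contains a box $R$ with the following property. There are a finite set $\mathcal X\subset\Omega_0\cap R$ on which all $y_{p,\chi}=\pm1$, a signed measure $E$ on $\mathcal X$ with $E[1]=1$, and a nonnegative measure $\eta$ on $\mathcal X$ with $\eta[1]\leqslant2^{D-k}$, such that:*

(i) *$E[\sigma]\geqslant0$ whenever $\sigma$ has degree at most $D$ and is the product of a square and constraints of $\Omega_0\cap R$;*

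(ii) *$E[P]=\eta[P]$ whenever $\deg P\leqslant D$ and every monomial of $P$ contains a source variable.*

*Proof.* Define measures on $\mathcal C$ by $\bar\mu[G]=\mu[\operatorname{Av}G]$ and $\bar\nu[G]=\nu[\operatorname{Av}G]$. Both are carried by the set $\mathcal C_1$ of those $f$ for which $f|_V=w(X)$ for some configuration $X$. For such $f$ we have $x(f)\in\Omega_0$.

Since $8D|F|\leqslant k$, Lemma 4.1 and Theorem 2.2 give

$$\bar\mu[G^2]\geqslant0,\qquad\bar\mu[w_sG]=\bar\nu[w_sG]\tag{12}$$

for every $2D|F|$-local function $G$ and every source $s$.

Send each $x(f)$ down the tree of the cover, resolving ties in a fixed way. Let $1_R(f)$ indicate arrival at the box $R$. Each coordinate of $x(f)$ depends on at most $|F|$ values of $f$, so $1_R$ is $D|F|$-local. There are at most $2^D$ boxes, and $\sum_R\bar\mu[1_R]=\mu[1]\geqslant1$. We may thus choose $R$ with $\bar\mu[1_R]\geqslant2^{-D}$. Put

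$$\mathcal X=\{x(f):f\in\mathcal C_1,\ 1_R(f)=1\},\qquad E[P]=\frac{\bar\mu[1_RP]}{\bar\mu[1_R]},\qquad \eta[P]=\frac{\bar\nu[1_RP]}{\bar\mu[1_R]}.$$

Then $E[1]=1$ and $\eta[1]\leqslant2^{D-k}$, and (ii) follows from (12).

For (i), let $\sigma=q^2\ell_1\cdots\ell_j$. If some factor comes from an equation, then $\sigma$ vanishes on $\mathcal X$. Every other constraint is a bound or an inequality of (2). It depends on at most $|F|$ values of $f$ and is nonnegative on $\mathcal X$. So on $\mathcal C_1$ we have $1_R\,\sigma=G^2$, where

$$G=1_R\;q\prod_i\sqrt{|\ell_i|}$$

is $2D|F|$-local. Now (12) applies. □

THEOREM 4.3. *Let $k$ be large and let $R$ be as in Lemma 4.2. Then $\phi>1/n$ has no certificate of degree $D$ on $\Omega\cap R$.*

*Proof.* Put $\varepsilon=1/n$ and suppose that a certificate exists. After absorbing even powers of $\varepsilon-\phi$ into the squares, we can write it as

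$$-1=\sum_i\sigma_i\,\pi_i,\qquad\deg(\sigma_i\pi_i)\leqslant D.\tag{13}$$

Here $\sigma_i$ is a square times a product of constraints of $\Omega_0\cap R$. The polynomial $\pi_i$ is a product of source constraints (9) and at most one factor $\varepsilon-\phi$.

Let $S=\sum_i\sigma_i$. Each $\sigma_i$ is nonnegative on the convex hull of $\mathcal X$. Let $S^*$ be the maximum of $S$ on this hull, attained at $\bar x=(\bar w,\bar y,\bar z)$. Define

$$x_\tau=(1-\tau)x+\tau\bar x,\qquad u(\tau)=E[S(x_\tau)],$$

where $E$ acts on $x$. Then $u$ is a polynomial of degree at most $D$, and $u(1)=S^*$. We shall show that $u$ is much smaller than $S^*$ near $0$.

Fix $\tau\in[0,\varepsilon/8]$. For a constraint $\ell$ of $\Omega_0\cap R$ we have $\ell(x_\tau)=(1-\tau)\ell(x)+\tau\ell(\bar x)$, with $\ell(\bar x)\geqslant0$. So $\sigma_i(x_\tau)$ is a sum of products of the kind in Lemma 4.2(i), each of degree at most $\deg\sigma_i$. In particular $E[\sigma_i(x_\tau)]\geqslant0$, and $u(\tau)\geqslant0$.

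Let $\tilde\pi_i(x)$ be obtained from $\pi_i(x_\tau)$ by setting the source variables of $x$ equal to zero. Each source factor becomes a constant $1/3-\tau\bar w_s\in[1/4,1/3]$. The factor $\varepsilon-\phi(x_\tau)$, if present, is unchanged.

Since $y_{p,\chi}^2=1$ on $\mathcal X$, we have on that set

$$\phi(x_\tau)=1-(1-\tau)^2-\frac1{|F|^{m+1}}\sum_{p,\chi}\big(2\tau(1-\tau)\,y_{p,\chi}\bar y_{p,\chi}+\tau^2\bar y_{p,\chi}^2\big).$$

The right side is affine in $x$ and is at most $4\tau\leqslant\varepsilon/2$ on $B$. Hence, on $\mathcal X$, the factor $\varepsilon-\phi(x_\tau)$ equals $\varepsilon/2$ plus a nonnegative combination of the bounds of $B$. Whether or not this factor is present, Lemma 4.2(i) gives

$$E[\sigma_i(x_\tau)\,\tilde\pi_i]\geqslant\frac\varepsilon2\,4^{-D}\,E[\sigma_i(x_\tau)].\tag{14}$$

Every monomial of $\sigma_i(x_\tau)\,(\pi_i(x_\tau)-\tilde\pi_i)$ contains a source variable. On $\mathcal X$ we have $\sigma_i(x_\tau)\geqslant0$, $|\pi_i(x_\tau)|\leqslant1$ and $|\tilde\pi_i|\leqslant1$. By Lemma 4.2(ii),

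$$\sum_iE\big[\sigma_i(x_\tau)\,(\pi_i(x_\tau)-\tilde\pi_i)\big]\geqslant-2\,\eta[S(x_\tau)]\geqslant-2^{D+1-k}S^*.\tag{15}$$

Now substitute $x_\tau$ in (13) and apply $E$. From (14) and (15),

$$-1\geqslant\frac\varepsilon2\,4^{-D}u(\tau)-2^{D+1-k}S^* .$$

It follows that $S^*>0$ and that

$$0\leqslant u(\tau)\leqslant\frac4\varepsilon\,8^D\,2^{-k}S^*\qquad\text{for all }\tau\in[0,\varepsilon/8].$$

By the extremal property of the Chebyshev polynomials, a polynomial of degree at most $D$ that is bounded by 1 in absolute value on $[0,\tau_0]$, where $0<\tau_0\leqslant1$, is at most $(4/\tau_0)^D$ at the point 1. Therefore

$$S^*=u(1)\leqslant\Big(\frac{32}\varepsilon\Big)^D\,\frac4\varepsilon\,8^D\,2^{-k}S^* .$$

This gives $k\leqslant(D+1)\log_2(256n)$. However, $k\geqslant8D|F|\geqslant8Dm^2$ and $D\geqslant1$, while $\log n=O(m\log m)$. For large $k$ this is a contradiction. □

The cover $\{B\}$ has depth zero, so Theorem 4.3 applies in particular to $\Omega$ itself. This completes the proof of Theorem 1.2.

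## 5. Concluding Remarks

Proposition 1.1 and Theorem 1.2 place the worst-case degree needed to replace a rectangular cover with $N$ boxes between $N^{1/8-o(1)}$ and $2N$. This holds for every fixed error below $4/9$ of the range of $\phi$ on $B$. The small tree of Section 3 also cannot be balanced: a rectangular tree of polylogarithmic depth fails even with certificates of degree $n^{1/17}$ at its leaves.

The result is a worst-case one. The cover follows a particular branching order, and its bounds use products of pairs of constraints or the separable inequalities derived from them. We make no claim about longest-edge bisection with only the linear constraints dualized. The lower bound concerns degree, and it does not exclude sparse certificates of high degree.

Two questions remain.

(1) What is the correct exponent between $1/8$ and $1$ at fixed accuracy?

(2) Is there a separation at fixed accuracy when each box is bounded only by the convex envelope of the separable objective?
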